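# Exact global minimization of continuous nonconvex piecewise affine functions from noise-free function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a continuous piecewise affine (PWA) function with $N$ unknown cells over a full-dimensional polytope in $\mathbb R^n$, using exact function values and exact arithmetic. For this problem, optimistic optimization guarantees only an approximate solution. We show that an exact global minimizer can be reached in finitely many evaluations, even if it is not unique and no constant of the function is known. Every such function has a positive *gap* $\gamma$. Given $N$, $\gamma$ and a Lipschitz constant $L$, a randomized procedure turns any $\gamma/2$-optimal point into a global minimizer with probability at least $1-p$. It uses $O(n^2+n\log(2+NLD/(\gamma p)))$ evaluations, where $D$ is the diameter of the polytope. Lower bounds show that this order is optimal for $N=2n+2$ and $p=1/2$, and that deterministic algorithms need at least $N-3$ evaluations in the worst case when $n\ge2$. In fixed dimension, a deterministic version of the procedure attains the latter bound up to logarithmic factors.

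*Key words:* Piecewise affine function; optimistic optimization; finite termination; oracle complexity.

## 1 Introduction

Continuous nonconvex piecewise affine (PWA) objectives arise in the predictive control of hybrid systems. They are often easy to evaluate although their cells are too numerous to list. Xu, van den Boom and De Schutter [14] therefore minimize them over a polytope by deterministic optimistic optimization (DOO) [12]. Given a Lipschitz constant, their error bound decays geometrically if the number of near-optimal simplices per depth is bounded. This condition can fail when the minimizer is not unique, and the bound never reaches zero.

Other results on optimistic optimization are also approximate. SequOOL [2] attains nearly the same rate without the Lipschitz constant. The cost of certifying an error $\varepsilon$ for a Lipschitz function is determined in [1,16], and it diverges as $\varepsilon\to0$. Exact methods use more information. Those of [7,11] need a formula for the PWA function, that of [6] solves linear programs through a separation oracle, and Diophantine rounding [8] needs rational data of bounded length.

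In this paper, we obtain exact minimizers from function values alone. Let $\mu$ be the growth constant of the function, $\kappa=L/\mu$, and $\gamma\le\mu D$ a gap. These constants are defined in Section 3 and exist for every continuous PWA function. If they and $N$ are known, then
$$(4\kappa+1)^n\Big\lceil\log\frac{2\mu D}{\gamma}\Big\rceil+O\Big(n^2+n\log\frac{2NLD}{\gamma p}\Big)$$
noise-free evaluations give a global minimizer with probability at least $1-p$. In fixed dimension and for $\kappa\ge5$, the order of the first term is optimal in the worst case. We also give a deterministic version, and versions that need none of the constants but cannot tell when they have succeeded. We know of no earlier bound for exact minimization of general nonconvex PWA functions with real coefficients from values alone.

The main ingredient is a rounding procedure that can follow any search method, including DOO. Like purification in linear programming [10], it lowers the dimension of an affine set at each step. The closest argument for nonconvex functions is the rank-increasing bundle step of Charisopoulos and Davis [4]. That step uses subgradients and the optimal value, and yields local superlinear convergence. Our procedure has neither kind of information, and it must cope with arbitrarily thin cells.

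Sections 2 and 3 fix the notation and the problem. Section 4 recalls the guarantee for DOO and shows where it ends. Section 5 contains the algorithms and the main theorem, Section 6 the lower bounds, and Section 7 the conclusions.

## 2 Preliminaries

Throughout, $\mathcal X\subset\mathbb R^n$ is a polytope with nonempty interior, $\|\cdot\|$ is any norm, and $D$ is the diameter of $\mathcal X$. We write $\log$ for $\log_2$. Constants in $O(\cdot)$ are absolute unless $n$ is said to be fixed.

**Definition 1 (Continuous PWA function)** *A continuous function $f:\mathcal X\to\mathbb R$ is PWA if $\mathcal X$ is a union of polytopes $\mathcal P_1,\dots,\mathcal P_N$ (the cells) with nonempty, pairwise disjoint interiors, and $f$ equals an affine function $\ell_i$ (a piece) on each $\mathcal P_i$. Different cells may have the same piece.*

**Definition 2 (Spanning curve)** *A map $c:[0,1]\to\mathcal X$ is a spanning curve if its coordinates are polynomials of degree at most $n$ and its image lies in no hyperplane.*

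Fix affinely independent points $v_0,\dots,v_n\in\mathcal X$. Then
$$m(s)=v_0+\frac1n\sum_{j=1}^n s^j(v_j-v_0)$$
is a spanning curve, and $\|m'(s)\|\le nD$.

**Definition 3 (Davenport–Schinzel number)** *The number $\lambda_n(N)$ is the greatest length of a sequence over $N$ symbols with no two equal neighbors and no alternating subsequence $i,j,i,j,\dots$ of length $n+2$.*

Two given symbols are neighbors at most $n$ times in such a sequence, so $N\le\lambda_n(N)\le nN^2$. For fixed $n$, Szemerédi's bound gives $\lambda_n(N)=O(N\log^*N)$, where $\log^*$ is the iterated logarithm; see [13].

## 3 Problem statement

Let $f$ be continuous PWA with at most $N$ cells. We seek a point of
$$\mathcal X^*=\{x\in\mathcal X\mid f(x)=f^*\},\qquad f^*=\min_{\mathcal X}f .$$
An algorithm knows $\mathcal X$, obtains exact values of $f$ at points of $\mathcal X$, and returns the best point evaluated. Arithmetic is exact, and the cost is the number of evaluations.

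Let $L>0$ be a Lipschitz constant of all pieces, and hence of $f$. A number $\mu\in(0,L]$ is a *growth constant* if
$$f(x)-f^*\ge\mu\operatorname{dist}(x,\mathcal X^*)\quad\text{for all }x\in\mathcal X. \tag{1}$$
We put $\kappa=L/\mu$.

**Definition 4 (Gap)** *Given $\gamma>0$, call a piece low if it belongs to a cell $\mathcal P_i$ with $\min_{\mathcal P_i}f<f^*+\gamma$. The number $\gamma$ is a gap of $f$ if every set $S$ of low pieces has the following property: if some $x\in\mathcal X$ satisfies $|\ell(x)-f^*|<\gamma$ for all $\ell\in S$, then some $y\in\mathcal X$ satisfies $\ell(y)=f^*$ for all $\ell\in S$.*

Any positive number below a gap is again a gap.

**Lemma 5** *(i) Every continuous PWA function has a gap and a growth constant.*

*(ii) Let $x^*\in\mathcal X^*$. If each $i$ satisfies $\ell_i(x^*)=f^*$ or $\min_{\mathcal P_i}f\ge f^*+\gamma$, then $\gamma$ is a gap.*

**PROOF.** (i) For each nonempty set $S$ of pieces let $e_S=\min_{x\in\mathcal X}\max_{\ell\in S}|\ell(x)-f^*|$. Any $\gamma>0$ that is at most every positive $e_S$ is a gap.

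For (1), we may assume that $f$ is not constant. Let $v$ be the least positive value of $f-f^*$ at a vertex of a cell. Write $x$ as a convex combination of the vertices of its cell, with total weight $a$ on the nonoptimal ones. Then $f(x)-f^*\ge av$ and $\operatorname{dist}(x,\mathcal X^*)\le aD$.

(ii) Take $y=x^*$. □

Thus, if the minimizer is unique, the difference between the two smallest distinct cell minima is a gap.

**Remark 6** *Suppose that the pieces and the constraints have integer coefficients of modulus at most $U$. The minimum is attained at a vertex of the arrangement formed by the constraints and the hyperplanes $\ell_i=\ell_j$. Cramer's rule, applied first to $f^*$ and then to $e_S$, gives a gap with $\log(1/\gamma)=O(n\log(2nU))$, whatever $N$ is. Integrality is not assumed below.*

## 4 Deterministic optimistic optimization

In [14], $\mathcal X$ is triangulated and the simplices are refined by edgewise subdivision with a factor $k\ge2$. A simplex of depth $h$ with incenter $x$ receives the score $f(x)-\nu\rho^h$, where $\nu>0$ and $\rho\in(0,1)$ come from [14, Proposition 10]. Each iteration subdivides a leaf of least score. If at most $C$ simplices per depth have score at most $f^*$, the error after $M$ iterations is at most
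$$\nu\rho^{M/C-1} \tag{2}$$
by [14, Proposition 7]. It is asserted in [14] that such a $C$ exists for every continuous PWA function. The argument given there requires a unique minimizer, and the assertion is false without this requirement.

**Example 7** Let $n\ge2$, $\mathcal X=\{0\le x_1\le\dots\le x_n\le1\}$ and $f(x)=x_1$, with the Euclidean norm. With the natural order of the vertices, the simplices of depth $h$ are isometric copies of $k^{-h}\mathcal X$ inside the cubes of the grid $k^{-h}\mathbb Z^n$. Hence $\nu=\sqrt n$ and $\rho=1/k$.

Exactly $k^{h(n-1)}$ of them have a facet in $\{x_1=0\}$, and so do their ancestors. Their scores are at most $(1-\sqrt n)k^{-h}$, which is below every score at depth $h+2$ or more. If a simplex of depth $h'$ is subdivided within $M$ iterations, it follows that $M\ge k^{(h'-2)(n-1)}$. The error is therefore at least $rk^{-3}M^{-1/(n-1)}$, where $r$ is the inradius of $\mathcal X$.

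## 5 Exact optimization of PWA functions

We first round an approximate minimizer to an exact one, and then supply the approximate minimizer.

### 5.1 *Rounding with function values*

Pieces will be identified by interpolation along spanning curves.

**Lemma 8** *Let $c$ be a spanning curve.*

*(i) Any values prescribed at $c(s_0),\dots,c(s_n)$, with distinct $s_j$, are interpolated by exactly one affine function.*

*(ii) The interval $[0,1]$ splits into at most $\lambda_n(N)$ closed intervals, called arcs, each of which $c$ maps into one cell.*

**PROOF.** The linear map $\ell\mapsto\ell\circ c$ from affine functions to polynomials of degree at most $n$ is injective. Both spaces have dimension $n+1$, so it is bijective. This proves (i), and shows that $c$ meets any hyperplane at most $n$ times.

Remove the finitely many parameters at which $c$ meets a facet hyperplane of a cell. Each remaining interval is mapped into the interior of one cell. Label it by that cell, take closures, and merge neighbors with equal labels. The interiors of two cells lie on opposite sides of a hyperplane. An alternation of length $n+2$ would cross this hyperplane $n+1$ times, which is impossible. This proves (ii). □

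For the rest of this subsection, let $\gamma$ be a gap, and let $x_0\in\mathcal X$, $\sigma$ and $V$ satisfy
$$f(x_0)\le f^*+\gamma-\sigma,\qquad 0<\sigma\le V,\qquad LD\le V. \tag{3}$$
Put $\delta=\sigma/(8n)$, so that $2(n+2)\delta<\sigma$.

For $0\le j\le n+2$, call a pair $(x,S)$ *$j$-admissible* if $x\in\mathcal X$, $S$ is a set of low pieces, and
$$f(x)\le f(x_0)+j\delta,\qquad |\ell(x)-f(x)|\le j\delta\quad\text{for all }\ell\in S.$$
With a nonempty $S$ we associate the linear program
$$\min_{z,t}\ t\quad\text{subject to}\quad z\in\mathcal X,\quad \ell(z)=t\ \text{ for all }\ell\in S. \tag{4}$$

**Lemma 9** *If $(x,S)$ is $j$-admissible and $S\ne\emptyset$, then (4) has an optimal solution $(z,t)$, and $t\le f^*$.*

**PROOF.** For $\ell\in S$ we have $|\ell(x)-f^*|\le\gamma-\sigma+2j\delta<\gamma$. By Definition 4, some $(y,f^*)$ is feasible. The feasible set is compact. □

If $f(z)\le t$, then $z$ is a global minimizer. Otherwise we look for a piece that cuts off $(z,t)$ while preserving admissibility. The next lemma provides many disjoint places in which to look.

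**Lemma 10** *Let $(x,S)$ be $j$-admissible with $1\le j\le n+1$ and $S\neq\emptyset$, let $(z,t)$ solve (4), and suppose that $f(z)>t$. Alternatively, let $j=0$, $S=\emptyset$, $x=z=x_0$ and $t=f(x_0)-\delta$.*

*For every integer $K\ge1$ there are a spanning curve $c$, intervals $J_1,\dots,J_K\subseteq[0,1]$ with nonempty disjoint interiors, and points $y_1,\dots,y_K\in\mathcal X$ such that:*

*(a) if $\mathcal P_i$ meets $c(J_k)$, then $(y_k,S\cup\{\ell_i\})$ is $(j+1)$-admissible;*

*(b) if $\mathcal P_i$ contains $c(J_k)$, then $\ell_i(z)>t$.*

*Given $f(x)$ and $f(z)$, the curve requires no evaluation, and any one pair $(J_k,y_k)$ requires at most $q=\lfloor\log(32KV/\delta)\rfloor+1$ evaluations.*

**PROOF.** Put $e=f(z)-t$. We use two facts. First, a cell containing a point with $f\le f(x_0)+(n+2)\delta$ has a low piece. Second,
$$|\ell_i(y)-f(y)|\le2L\|u-y\|\quad\text{for }u\in\mathcal P_i,\ y\in\mathcal X. \tag{5}$$

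*Case 1: $e\le\delta$.* This includes $j=0$. Take $\eta=e/(4V)$ and
$$c(s)=(1-\eta)z+\eta m(s),\qquad J_k=[(k-1)/K,\,k/K],\qquad y_k=z.$$
We have $f(z)\le f(x_0)+\delta$, by Lemma 9 if $j\ge1$. Also $|\ell(z)-f(z)|=e\le\delta$ for $\ell\in S$.

Let $\mathcal P_i$ contain some $c(s)$. Since $L\|c(s)-z\|\le e/4$, we have $f(c(s))\le f(x_0)+2\delta$, so $\ell_i$ is low. By (5), $|\ell_i(z)-f(z)|\le e/2$. This gives (a) and (b).

*Case 2: $e>\delta$.* Define
$$w(s)=(1-s)x+sz,\qquad g(s)=(1-s)f(x)+st,\qquad c(s)=(1-\eta)w(s)+\eta m(s).$$
The determinant of the coefficient vectors of $s,\dots,s^n$ in $c$ is $\eta^{n-1}$ times an affine function of $\eta$ that is nonzero at $\eta=1$. Put $\eta_0=\delta/(8(n+2)V)$. We can thus choose $\eta\in\{\eta_0,\eta_0/2\}$ such that $c$ is spanning. Note that $\eta V\le\delta/24$.

Let $\varphi=f\circ c-g$. We have $\|c'\|\le2D$. For any $\ell\in S$,
$$0\le f(x)-t\le j\delta+\ell(x)-\ell(z)\le2V.$$
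Hence $\varphi$ is $4V$-Lipschitz, and $g\le f(x)$ on $[0,1]$. Moreover, $\varphi(0)\le\eta V<\delta/4$ and $\varphi(1)\ge e-\eta V>\delta/2$.

Set $\theta_k=(1+k/K)\delta/4$. Starting from $[0,1]$, perform $q$ bisection steps that preserve $\varphi(a)\le\theta_k<\varphi(b)$. Let $J_k=[a,b]$ be the final interval and let $y_k=w(a)$. The function $\varphi$ takes the value $\theta_k$ in $J_k$, so
$$|\varphi-\theta_k|\le4V2^{-q}<\delta/(8K)\quad\text{on }J_k .$$
The intervals are therefore disjoint, and $\delta/4<\varphi<5\delta/8$ on each of them.

To prove (a), note that $|f(y_k)-g(a)|\le5\delta/8+\eta V\le\delta$. Thus $f(y_k)\le f(x)+\delta$. For $\ell\in S$ we have $\ell(y_k)-g(a)=(1-a)(\ell(x)-f(x))$, and hence $|\ell(y_k)-f(y_k)|\le(j+1)\delta$.

Now let $c(s)\in\mathcal P_i$ with $s\in J_k$. Then $f(c(s))=g(s)+\varphi(s)\le f(x_0)+(j+1)\delta$, so $\ell_i$ is low. By (5),
$$|\ell_i(y_k)-f(y_k)|\le2(\eta+2^{-q})V\le\delta .$$

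To prove (b), consider the affine function $\psi=\ell_i\circ w-g$. On $J_k$,
$$\varphi-\psi=\eta\,(\ell_i\circ m-\ell_i\circ w).$$
This difference has modulus at most $\eta V$, and its derivative has modulus at most $\eta(n+1)V$. Since $\varphi(b)>\varphi(a)$, the slope of $\psi$ is at least $-\eta(n+1)V$. Consequently,
$$\ell_i(z)-t=\psi(1)\ge\psi(a)-\eta(n+1)V>\delta/4-\eta(n+2)V>0 .\qquad\square$$

Write $\Lambda=\lambda_n(N)$. The *candidate* of $J_k$ is the affine function that interpolates $f$ at $c(s)$ for $n+1$ distinct interior points $s$ of $J_k$. An interval and its candidate $\ell$ are selected by one of two rules.

**Random rule.** Take $K=\lceil(n+1)\Lambda/p\rceil$ and draw $k$ uniformly. Only this $J_k$ is computed.

**Deterministic rule.** Take $K=\Lambda$ and examine $k=1,2,\dots$ until a candidate is accepted. Skip $k$ if $\ell(z)\le t$. Otherwise, say that a parameter $s$ *agrees* if $f(c(s))=\ell(c(s))$. Start with the $n+1$ interpolation parameters, and repeatedly test the midpoint of two consecutive tested parameters that both agree. Accept as soon as $nN+1$ parameters agree. Reject if no such consecutive pair remains before that.

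> **Algorithm 1** Rounding
>
> **Given**: $x_0,\sigma,V,N$, and $p$ if the random rule is used
> Set $S\leftarrow\emptyset$, $x\leftarrow x_0$, $(z,t)\leftarrow(x_0,f(x_0)-\delta)$
> **for** $j=0$ to $n$ **do**
> &emsp;Apply the construction of Lemma 10 and select $k$ and $\ell$; stop if none is accepted
> &emsp;Set $S\leftarrow S\cup\{\ell\}$ and $x\leftarrow y_k$
> &emsp;Solve (4) for $(z,t)$; stop if it is infeasible
> &emsp;Evaluate $f(x)$ and $f(z)$; stop if $f(z)\le t$
> **end for**
> **Return** the best point evaluated

**Proposition 11** *Let $f$ have at most $N$ cells and gap $\gamma$, let $p\in(0,1)$, and assume (3).*

*(i) With the random rule, Algorithm 1 uses $O(n^2+n\log(NV/(\sigma p)))$ evaluations and returns a global minimizer with probability at least $1-p$.*

*(ii) With the deterministic rule, it uses $O(\lambda_n(N)(n^2+n\log(NV/\sigma)))$ evaluations and returns a global minimizer.*

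**PROOF.** Call $J_k$ *clean* if $c(J_k)$ lies in one cell. By Lemma 8, at most $\Lambda-1$ intervals are not clean. Call a selection *correct* if $\ell(z)>t$ and $\ell$ is the piece of a cell that meets $c(J_k)$. By Lemmas 8(i) and 10(b), selecting a clean interval is correct.

Suppose that all selections are correct. By Lemma 10(a), the pair $(x,S)$ is $(j+1)$-admissible after iteration $j$. By Lemma 9, (4) is then feasible, and $f(z)\le t$ implies $z\in\mathcal X^*$.

To see that $f(z)\le t$ occurs, let $E\subset\mathbb R^{n+1}$ be the intersection of the graphs of the pieces in $S$. This affine set has dimension $n$ after iteration $0$. Each later selection removes the point $(z,t)$ from $E$ and so lowers its dimension. After iteration $n$, $E$ would be a single point. If $f(z)>t$ still held, Lemma 10 with $K=\Lambda$ would provide a clean interval, and hence an $(n+2)$-admissible pair with $E=\emptyset$. This contradicts Lemma 9.

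(i) Given correct earlier selections, the next one fails with probability at most $\Lambda/K\le p/(n+1)$. The number of evaluations is at most $1+(n+1)(q+n+3)$, and $\Lambda\le nN^2$.

(ii) A clean interval exists, and it is accepted if it is reached. If a candidate is accepted, some cell contains $n+1$ of its agreeing points. By Lemma 8(i), the candidate is the piece of that cell, so the selection is correct.

It remains to count the tests. Every disagreeing parameter has two agreeing neighbors, so an accepted candidate costs at most $2(nN+1)$ tests. At a rejection, agreeing and disagreeing parameters alternate. An arc whose piece is $\ell$ then contains at most one agreeing parameter. Any other arc contains at most $n$, by Lemma 8(i). Rejecting $J_k$ thus costs at most $2na_k$ tests, where $a_k$ arcs meet the interior of $J_k$.

Since $\sum_ka_k\le K+\Lambda-1<2\Lambda$ and $N\le\Lambda$, one selection costs $O(\Lambda(n+q))$ evaluations, including bisection and interpolation. There are at most $n+1$ selections. □

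### 5.2 *Global search*

To avoid the behavior of Example 7, we refine around a single point. Shrinking grids of this kind are a known device; see for instance [3].

Fix $\bar\kappa\ge1$ and $u_0\in\mathcal X$, and put $r_h=2^{-h}D$. At step $h\ge0$, choose a maximal subset of $\{x\in\mathcal X\mid\|x-u_h\|\le r_h\}$ whose points are more than $r_h/(2\bar\kappa)$ apart. Evaluate $f$ on this subset and let $u_{h+1}$ be its best point.

**Lemma 12** *Each step uses at most $(4\bar\kappa+1)^n$ evaluations. If $\bar\kappa\ge\kappa$, then $f(u_h)-f^*\le\mu r_h$ for all $h\ge1$.*

**PROOF.** The balls of radius $r_h/(4\bar\kappa)$ around the chosen points are disjoint and lie in a ball of radius $r_h+r_h/(4\bar\kappa)$. Comparing volumes gives the count.

Suppose that $\operatorname{dist}(u_h,\mathcal X^*)\le r_h$, as holds for $h=0$. By maximality, some chosen point is within $r_h/(2\bar\kappa)$ of a minimizer. Thus $f(u_{h+1})-f^*\le Lr_h/(2\bar\kappa)\le\mu r_{h+1}$. By (1), $\operatorname{dist}(u_{h+1},\mathcal X^*)\le r_{h+1}$. □

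The next result makes any convergent deterministic search exact, without further knowledge of $f$. For a gap $\gamma$ and $p\in(0,1)$, put
$$b_0=\log\max\{2,\,N,\,LD,\,2/\gamma,\,1/p\}.$$

**Proposition 13** *Suppose that a deterministic search method finds a point with $f\le f^*+\gamma/2$ within $T$ evaluations. There is a randomized algorithm, given only this method and $\mathcal X$, that with probability at least $1-p$ evaluates a global minimizer within $O(T+n^2+nb_0)$ evaluations. A deterministic version evaluates a global minimizer after finitely many evaluations.*

**PROOF.** Work in stages $b=n,2n,4n,\dots$. At stage $b$, continue the search until it has used $nb$ evaluations. Then run Algorithm 1 from its best point, with $N$, $V$, $1/\sigma$ and $1/p$ all replaced by $2^b$.

With the random rule, the stage costs $O(nb)$ evaluations whether or not these values are valid. At the first stage with $b\ge\max\{b_0,T/n\}$, Proposition 11 applies. Summing the geometric series gives the bound. With the deterministic rule, every stage is finite and the same stage succeeds. □

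**Theorem 14** *Let $f$ be continuous PWA on $\mathcal X$, with at most $N$ cells, Lipschitz constant $L$, growth constant $\mu$ and gap $\gamma\le\mu D$. Let $p\in(0,1)$, and put*
$$H=\lceil\log(2\mu D/\gamma)\rceil,\qquad R=n^2+n\log(2NLD/\gamma).$$

*(i) Given $N,L,\mu,\gamma,p$, a randomized algorithm stops after at most*
$$(4\kappa+1)^nH+O(R+n\log(1/p))$$
*evaluations and returns a global minimizer with probability at least $1-p$.*

*(ii) Given $N,L,\mu,\gamma$, a deterministic algorithm returns a global minimizer after at most $(4\kappa+1)^nH+O(\lambda_n(N)R)$ evaluations.*

*(iii) Given none of these constants, a randomized algorithm evaluates a global minimizer with probability at least $1-p$ within*
$$O\big((8\kappa+1)^nH\log^2(2\kappa)+n^2+nb_0\big)$$
*evaluations, and a deterministic algorithm does so within finitely many. These two algorithms have no stopping test.*

**PROOF.** For (i) and (ii), Lemma 12 with $\bar\kappa=\kappa$ gives $f(u_H)\le f^*+\gamma/2$. Apply Proposition 11 with $x_0=u_H$, $\sigma=\gamma/2$ and $V=LD$.

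For (iii), interleave the searches with $\bar\kappa=2^i$, $i\ge0$. In round $r=1,2,\dots$, search $i$ makes one evaluation if $(i+1)^2$ divides $r$. The first $r$ rounds use at most $2r$ evaluations, of which search $i$ receives $\lfloor r/(i+1)^2\rfloor$. Taking $i=\lceil\log\kappa\rceil$, we may apply Proposition 13 with $T=O((i+1)^2(8\kappa+1)^nH)$. □

**Remark 15** *Proposition 13 also applies to DOO itself. Whenever (2) holds, it yields an exact minimizer, with probability at least $1-p$, for a constant multiple of the cost at which (2) guarantees the error $\gamma/2$, plus $O(n^2+nb_0)$. Interleaving DOO with the search above gives the smaller of the two bounds up to a constant factor.*

## 6 Worst-case examples

In this section $\mathcal X=[-1,1]^n$ with the maximum norm, and the algorithms know all stated constants. An algorithm *solves* a class in $T$ evaluations if, for each member, it evaluates a minimizer within $T$ evaluations with probability at least $1/2$. When the member is drawn at random, we may fix the algorithm's random choices and treat it as deterministic.

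The first bound concerns the search term. Its proof adapts the hidden-cone construction and the prior used for certification by Zhao [16]; see also [1].

**Proposition 16** *Let $\kappa\ge5$ and $0<\gamma\le1/2$. Solving the class with at most $8n^2$ cells, $L=\kappa$, $\mu=1$ and gap $\gamma$ requires $T\ge\frac n2(\kappa/4)^n\ln(1/\gamma)$.*

**PROOF.** For $\gamma\le\|y\|\le1$ let
$$f_y(x)=\min\{\|x\|,\ \kappa\|x-y\|-\|y\|\}.$$
Each of the two terms has at most $2n$ cells, and each cell of their common refinement is cut at most once. So $f_y$ has at most $8n^2$ cells. We have $f_y(y)=-\|y\|$ and $f_y(x)+\|y\|\ge\|x-y\|$, so $y$ is the unique minimizer and $\mu=1$ is a growth constant. By Lemma 5(ii), $\gamma$ is a gap.

Draw $y$ with density $\|y\|^{-n}/(n2^n\ln(1/\gamma))$. If $f_y(x)\ne\|x\|$, then $\kappa\|x-y\|<\|x\|+\|y\|$, which implies
$$\|x-y\|<\frac{2\|x\|}{\kappa-1},\qquad\|y\|>\frac{\kappa-1}{\kappa+1}\|x\|.$$
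For fixed $x$, this has probability at most
$$\frac{1}{n\ln(1/\gamma)}\Big(\frac{2(\kappa+1)}{(\kappa-1)^2}\Big)^n\le\frac{(4/\kappa)^n}{n\ln(1/\gamma)}.$$
Consider the $T$ points evaluated when the objective is $\|x\|$. Unless $f_y(x)\ne\|x\|$ at one of them, the run on $f_y$ is identical and misses $y$. A union bound finishes the proof. □

For fixed $n$, with $\kappa$ and $\gamma$ as above, $N\ge8n^2$ and $\log N=O(\kappa^n\log(1/\gamma))$, the randomized complexity of exact minimization is thus $\Theta(\kappa^n\log(1/\gamma))$.

The second bound concerns rounding. Nearly quadratic lower bounds for approximate convex minimization appear in [9,15]. As in [15], we let the oracle reveal the active pieces of a maximum of affine functions.

**Proposition 17** *Let $L\ge4$ and $x_0=(-1,\dots,-1)$. Solving the class with at most $2n+2$ cells, Lipschitz constant $L$, gap $3$ and $f(x_0)\le f^*+3/2$ requires*
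$$T\ge\max\Big\{\frac{(n+1)(n+2)}2,\ \frac n2\log\frac L{5n}-\frac12\Big\}.$$
*Together with Proposition 11(i), this shows that the class has complexity $\Theta(n^2+n\log L)$.*

**PROOF.** Write $\bar x=(x_1+\dots+x_n)/n$.

*First term.* Let $f=\max_{0\le i\le n}\ell_i$. Draw the coefficient vectors independently and uniformly from small open balls around those of $-\bar x,x_1,\dots,x_n$. Then $f$ has a unique minimizer, at which all pieces are active, and $f$ belongs to the class by Lemma 5(ii).

Let each evaluation also reveal the active indices. Let $G_i\subset\mathbb R^{n+2}$ be the span of the vectors $(x,1,f(x))$ over the evaluations at which $i$ was active.

By induction, given the history, the coefficient vectors are independent, and each is uniform on a relatively open subset of the affine space defined by its revealed equations. Indeed, at a new point $x$ the values $\ell_i(x)$ not determined by these equations are independent and have no atoms. Almost surely, either only determined pieces are active, or a single undetermined piece $j$ is active. Both outcomes impose separate equations or strict inequalities on the pieces. In the first case no $G_i$ changes. In the second, only $G_j$ changes, it gains one dimension, and the observed value has no atoms. In particular, $\sum_i\dim G_i\le T$.

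For a nonempty index set $I$, put $d_I=\dim\bigcap_{i\in I}G_i$. We claim that almost surely, at all times,
$$d_I\ge1\quad\Longrightarrow\quad\sum_{i\in I}\dim G_i\ge|I|\,d_I+\binom{|I|}2. \tag{6}$$
This is trivial for $|I|=1$. For $|I|\ge2$, it needs checking only when $d_I$ increases because some $G_j$ with $j\in I$ grows.

In that case $W=\bigcap_{i\in I\setminus\{j\}}G_i$ is not contained in the old $G_j$. Fix in advance a vector of $W\setminus G_j$. Since $\ell_j(x)$ was undetermined, this vector lies in $G_j+\mathbb R(x,1,v)$ for at most one $v$. Almost surely, then, $W$ is not contained in the new $G_j$ either. Thus $d_{I\setminus\{j\}}\ge d_I+1$ for the new value of $d_I$. Adding $\dim G_j\ge d_I$ to (6) for $I\setminus\{j\}$ gives (6) for $I$.

Once the minimizer has been evaluated, $d_{\{0,\dots,n\}}\ge1$. So (6) gives $T\ge(n+1)(n+2)/2$.

*Second term.* Draw $w$ uniformly from $[-1/2,1/2]^n$ and let
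$$f(x)=\min\big\{4,\ \max\{-\bar x,\ L(x_1-w_1),\dots,L(x_n-w_n)\}\big\}.$$
The unique minimizer is the point at which the $n+1$ inner terms are equal. We have $f^*=-L\bar w/(L+1)\in[-1/2,1/2]$ and $f(x_0)=1$, so $f$ belongs to the class by Lemma 5(ii).

Say that an evaluation at $x$ *hits* $i$ if $f(x)=L(x_i-w_i)$. This confines $w_i$ to an interval of length $5/L$ determined by $x$. A successful run hits every $i$. Record the times $\tau_1,\dots,\tau_n$ of the first hits, and which answers equal $4$. There are at most $2^TT^n$ records.

Given the record, each answer is either $4$ or the maximum of $-\bar x$ and the terms hit up to and including that time. Hence the point evaluated at time $\tau_i$ is a function of those $w_k$ with $\tau_k<\tau_i$. Integrating in reverse order of the $\tau_i$ shows that each record has probability at most $(5/L)^n$.

Thus $2^TT^n(5/L)^n\ge1/2$. Since $n\log T\le T+n\log n$, we obtain $2T+1\ge n\log(L/(5n))$. □

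The last bound shows that a logarithmic dependence on $N$ requires randomization. The adversary adds one vertex of a polygon per evaluation, in the spirit of geometric probing [5].

**Proposition 18** *Let $n\ge2$ and $N\ge5$. For every deterministic algorithm there is a convex PWA function with at most $N$ cells, $L=2$, $\mu=1$, and every positive number as a gap, on which the first $N-4$ evaluations miss $\mathcal X^*$.*

**PROOF.** It suffices to treat $n=2$, since $f$ may ignore the other variables. Suppose that distinct points $x^{(j)}$ have received answers $f_j$. Call $(y,t)\in(-1,1)^2\times\mathbb R$ *possible* if:

- $f_j>t$ for all $j$;
- the points $u^{(j)}=(x^{(j)}-y)/(f_j-t)$ have norm less than $1$;
- these points, together with $(\pm1,0)$ and $(0,\pm1)$, are distinct vertices of their convex hull $Q$.

The possible pairs form an open set, which is initially nonempty.

Given a new point $x$, choose a possible pair such that $y$ is on no line joining $x$ to an earlier point and on no axis-parallel line through $x$. The ray from $0$ in direction $x-y$ then leaves $Q$ through the relative interior of an edge, at a point of norm less than $1$. Take $u$ slightly farther along this ray and answer $t+\|x-y\|/\|u\|$. The point $u$ is a new vertex and all old vertices survive, so $(y,t)$ remains possible.

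After $N-4$ evaluations, take a possible pair and define
$$f(x)=t+\min\{a\ge0\mid x-y\in aQ\}.$$
This function reproduces all answers and has at most $N$ cells. Its minimum $t$ has not been observed. Since $Q$ lies between the unit balls of the $1$-norm and the maximum norm, we may take $L=2$ and $\mu=1$. All pieces pass through $(y,t)$, so every positive number is a gap. □

## 7 Conclusions

We have shown that noise-free function values suffice to minimize any continuous PWA function over a polytope exactly. Once the error is at most half a gap, randomized rounding costs a number of evaluations that is quadratic in the dimension and logarithmic in the other parameters. In fixed dimension $n\ge2$, the worst-case cost of deterministic rounding is linear in the number of cells up to logarithmic factors.

Our upper and lower bounds for the search phase still differ by a factor exponential in $n$, and we have not shown that the term $n\log N$ is necessary. The interpolation on short arcs relies on exact values, and no numerical stability is claimed. A version that tolerates evaluation errors is a natural next step.
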